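# A Sharp Guidance Threshold for Finite-Volume Flow-based Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based conformal prediction reports the image of a Gaussian ball under a flow with classifier-free guidance, and raising the guidance scale $w$ has been observed to shrink this set. Its coverage theory leaves two questions about size: (1) **whether the set is bounded when the vector fields are learned exactly**, and (2) **how large it can be when the flow is stopped early**. We answer both for exact flow matching fields and residuals with a finite second moment. If the conditional density is at least $K^{-1}e^{-K|y|^p}$ with $p>2$, the set is compact for almost every context whenever
$$1\le w<w_*(p)=\bigl(1-\sqrt{2/p}\bigr)^{-2}.$$
This threshold cannot be improved. For every dimension $d\ge2$, every confidence level and every $w\ge w_*(p)$, we construct two contexts with smooth, positive, sub-Gaussian densities obeying this bound, one of which has a prediction set of infinite volume. Without the density bound, stopping at time $t<1$ with $w>1$ gives volume $O((1-t)^{-d\kappa(w)})$ for almost every context, where $\kappa(w)=(\sqrt w-1)^2/(2\sqrt w-1)$. Our construction attains this rate.

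## 1 Introduction

A prediction set is useful only if it is small as well as valid. For multi-dimensional outcomes, several recent methods obtain flexible sets by transporting a reference ball, using normalizing flows [2] or optimal transport [3]. Lee, Xu and Xie [1] introduced such a method for time series, called FCP. It trains a flow by flow matching [4] and conditions it on the past through classifier-free guidance [5]. They give coverage results for Lipschitz vector fields, and report that a larger guidance scale often reduces the size of the set. It is natural to ask whether their theory can be extended by a guarantee on size.

For optimal transport, a first guarantee is available. The image of a Gaussian ball is compact for every absolutely continuous target [6, Lemma 2.2], and the transport cost can be chosen to reduce its volume [7]. These results do not apply to guided flows, which need not be monotone and do not transport the source to the conditional law.

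One line of work on guidance describes the distribution of the generated samples. It treats Gaussian and simple mixture models [8, 9, 10], and includes an exact path-integral formula for the guided density [11]. A prediction set, however, contains the endpoint of every trajectory that starts in the ball. Trajectories of negligible probability can therefore determine its volume.

A second line follows individual trajectories, with or without guidance [12, 13, 14, 15]. The closest result is due to Cao, Wu and Chandramoorthy [12]. They consider finitely many classes with disjoint compact convex supports and a target density bounded below on its support. They prove that every guided trajectory approaches the target support, at every scale $w\ge1$. To our knowledge, neither a critical scale nor a sharp growth rate has been obtained for general laws with unbounded support.

In this work, we determine both. Under a lower bound on the conditional density, the set is compact below an explicit critical scale. At and above that scale it can contain an infinite cone, although all densities are smooth and sub-Gaussian. In our example, Lipschitz fields converging locally uniformly to the exact field give sets whose volume diverges. The Monte Carlo size estimate used in [1] stays polylogarithmic in the number of samples on the exact stopped flows. We use the known interpretation of denoising through a smoothed squared distance [16]. The new ingredients are a Lyapunov function that couples the conditional and unconditional distances, and a construction that asymptotically attains equality in its growth bound.

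## 2 Problem Setup

Let $Y\in\mathbb R^d$ be the prediction residual at a given time index, and let $H$ be the context produced by a fixed encoder. Write $\mu_h$ for the law of $Y$ given $H=h$, and $\mu_\varnothing$ for its marginal law. We assume throughout that $\mathbb E|Y|^2<\infty$. The context may be discrete or continuous, and "almost every $h$" refers to the law of $H$.

Fix $\alpha\in(0,1)$, and let $\mathcal B$ be the closed centered ball of standard Gaussian mass $1-\alpha$. For the guided flow $\psi_t(\cdot\mid h)$ defined below, put
$$\mathcal C_t(h)=\psi_t(\mathcal B\mid h)\quad(t<1),\qquad
\mathcal C_1(h)=\Bigl\{\lim_{t\to1}\psi_t(z\mid h):z\in\mathcal B,\text{ the limit exists}\Bigr\}.$$
When the field is locally Lipschitz up to $t=1$, $\mathcal C_1(h)$ is the set of $y$ whose backward trajectory ends in $\mathcal B$. This is the FCP set, up to translation by the point forecast. A source covariance $\gamma I$ only reparametrizes the exact flow, so we take $\gamma=1$.

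For a guidance scale $w\ge1$, we write
$$\lambda=w-1,\qquad \theta=1-\frac1{\sqrt w},\qquad
\kappa=\kappa(w)=\frac{\theta^2}{1-\theta^2}=\frac{(\sqrt w-1)^2}{2\sqrt w-1}.$$

## 3 Method

### 3.1 Preliminary: The Exact Guided Flow

Let $X_t=tY+(1-t)X_0$, where $X_0\sim\mathcal N(0,I)$ is independent of $(Y,H)$. The population flow matching loss is minimized by
$$u_t(x\mid h)=\mathbb E[Y-X_0\mid X_t=x,H=h],\qquad u_t(x\mid\varnothing)=\mathbb E[Y-X_0\mid X_t=x].$$
The guided flow $\psi_t(\cdot\mid h)$ is the flow of $\tilde u_t=w\,u_t(\cdot\mid h)-\lambda\,u_t(\cdot\mid\varnothing)$.

We use the time $s=\log\frac t{1-t}$ and the noise level $\sigma=e^{-s}$. For a law $\mu$, define
$$F(x,s)=-\sigma^2\log\int e^{-|x-y|^2/(2\sigma^2)}\mu(dy).$$
Let $\langle\cdot\rangle$ denote the average over $y$ under the posterior, which is proportional to $e^{-|x-y|^2/(2\sigma^2)}\mu(dy)$. Put $m=\langle y\rangle$ and $n=x-m$. A subscript identifies the law used. Since $u_t(x)=(m(x/t,s)-x)/(1-t)$, the rescaled trajectory $x(s)=\psi_t/t$ satisfies
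$$x'=G(x,s):=-w\,n_h+\lambda\,n_\varnothing. \tag{1}$$
Primes on quantities along a trajectory denote derivatives in $s$.

### 3.2 A Construction with Two Contexts

**Densities.** Let $d\ge2$ and $w>1$, and write $y=(y_\parallel,y_\perp)\in\mathbb R\times\mathbb R^{d-1}$. Set
$$p_w=\frac2{\theta^2},\qquad \ell=\frac\theta{1+\theta},\qquad b=\frac{\theta^2}{1+\theta},\qquad a=\frac{\min(1,p_w-2)}5,$$
$$\delta=\frac{\sqrt{b(1-b)}}6,\qquad M=e^{2w+\kappa},\qquad A=\frac1{2\theta(1-b)}\Bigl(\frac{6M}{1-b}\Bigr)^{p_w-2}.$$
Direct substitution, with $w=(1-\theta)^{-2}$, gives
$$\kappa=\frac2{p_w-2},\qquad \ell^2+\theta^2\ell(1-\ell)=b,\qquad \lambda\ell-wb=\kappa. \tag{2}$$

Fix two smooth nondecreasing functions $\chi$ and $\beta$. The function $\chi$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The function $\beta:[0,\infty)\to[1,\infty)$ equals $1$ near zero, and $\beta(v)=v^{p_w-2}(1-v^{-a})$ for large $v$. Let $P(y)=by_\parallel^2-(1-b)|y_\perp|^2$. For a parameter $\rho\in(0,1]$, define
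$$V_1(y)=\frac{\rho^2|y|^2}2+A|y|^{p_w}\chi(P(y)),\qquad V_2(y)=\int_0^{|y|}v\beta(v)\,dv. \tag{3}$$
Context $i\in\{1,2\}$ has probability $\pi_i>0$ and residual density $q_i\propto e^{-V_i}$. This joint law occurs, for example, in a time series that switches between two observed regimes.

**Mechanism.** Context 1 is a Gaussian that has been depleted inside the double cone $\{P>0\}$. Context 2 is radial and log-concave. Consider a point $x$ on the axis of the cone, at a suitable distance of order $\sigma^{-\kappa}$. The sideways attractions of the walls of the cone cancel, leaving $n_1\approx bx$. The unconditional posterior is dominated by context 2, and $n_\varnothing\approx\ell x$. By (1) and (2), the point moves outward with velocity about $\kappa x$. The factor $1-v^{-a}$ supplies the margin needed to turn this picture into a proof.

## 4 Theory

We first give upper bounds for general joint laws, and then show that the construction matches them. All proofs are in Appendix A. Constants may depend on the joint law, $h$, $d$, $w$ and $\alpha$, but never on $t$.

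### 4.1 Upper Bounds on Set Size

**Theorem 4.1 (Growth under early stopping).** *Let $w>1$. For almost every $h$ there is a constant $C$ such that, for all $t<1$, the set $\mathcal C_t(h)$ lies in the centered ball of radius $C(1-t)^{-\kappa(w)}$. In particular,*
$$\operatorname{vol}\mathcal C_t(h)=O\bigl((1-t)^{-d\kappa(w)}\bigr).$$

To obtain a bounded set at $t=1$, we limit how small the conditional density can be.

**Assumption 4.2 (Density lower bound of order $p$).** For some $K<\infty$, the law $\mu_h$ has a density that is at least $K^{-1}\exp(-K|y|^p)$ on $\mathbb R^d$. Here $p\ge2$.

**Theorem 4.3 (Compactness below the threshold).** *Let $w_*(p)=(1-\sqrt{2/p})^{-2}$, with $w_*(2)=\infty$, and let $1\le w<w_*(p)$. For almost every $h$ satisfying Assumption 4.2, the flow converges uniformly on $\mathcal B$ as $t\to1$, and $\mathcal C_1(h)$ is compact.*

**Remark 4.4.** Beyond the second moment, nothing is assumed about the other contexts. In particular, $d\mu_h/d\mu_\varnothing$ need not be bounded.

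Convexity gives a second sufficient condition, valid at every scale.

**Proposition 4.5 (Semi-log-concave residuals).** *Let $w\ge1$. The conclusion of Theorem 4.3 holds for almost every $h$ such that $\mu_h$ has a density $e^{-V}$ with $V+K|y|^2/2$ convex for some $K<\infty$.*

### 4.2 Matching Lower Bounds

**Theorem 4.6 (Infinite volume at the threshold).** *Let $d\ge2$, $w>1$, $\alpha\in(0,1)$ and $\pi_1\in(0,1)$. For all sufficiently small $\rho$, the model (3) has the following properties.*

1. *Both densities are smooth, and $K^{-1}e^{-K|y|^{p_w}}\le q_i(y)\le Ke^{-|y|^2/K}$ for some $K$. The guided field and its spatial derivative are continuous on $[0,1]\times\mathbb R^d$.*
2. *The prediction set $\mathcal C_1(1)$ contains the open cone $\Gamma=\{y:|y_\perp|<\delta y_\parallel\}$.*
3. *For some $c>0$ and all $t$ close to $1$, $\operatorname{vol}\mathcal C_t(1)\ge c(1-t)^{-d\kappa(w)}$.*

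Thus Theorem 4.1 is sharp up to its constant. Moreover $w_*(p_w)=w$, so the same model has compact prediction sets at every scale in $[1,w)$.

**Corollary 4.7 (Sharp threshold).** *Let $d\ge2$, $p>2$, $w\ge1$ and $\alpha\in(0,1)$. The following are equivalent.*

1. *For every joint law, $\mathcal C_1(h)$ has finite volume for almost every $h$ satisfying Assumption 4.2.*
2. *$w<(1-\sqrt{2/p})^{-2}$.*

## 5 Consequences for Experiments

**Learned fields.** The theory in [1] assumes a globally Lipschitz field, which always gives a compact set. The exact field in Theorem 4.6 is only locally Lipschitz, so there is no contradiction. However, compactness obtained in this way does not remain uniform as the approximation improves.

**Corollary 5.1.** *In the model of Theorem 4.6, let $u^{(k)}$ be continuous fields on $[0,1]\times\mathbb R^d$, each Lipschitz in $x$ uniformly in $t$. Suppose they converge uniformly on compact sets to the exact guided field of context 1. Then the volumes of their time-one images of $\mathcal B$ tend to infinity.*

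**Estimated set size.** In [1], volume is estimated by averaging Jacobian determinants:
$$\widehat S_{N,t}=\frac{\operatorname{vol}\mathcal B}N\sum_{j=1}^N|\det\nabla\psi_t(\zeta_j\mid h)|.$$
We assume that each $\zeta_j$ is uniform on $\mathcal B$. Dependence is allowed, so randomized quasi-Monte Carlo is included. The estimate is unbiased, but it typically misses the divergence.

**Proposition 5.2.** *For context 1 in the model of Theorem 4.6, there is a constant $C$ such that, for all $t<1$, $N\ge1$ and $\varepsilon\in(0,1)$,*
$$\mathbb P\Bigl(\widehat S_{N,t}>\frac C\varepsilon\Bigl(\log\frac{2N}\varepsilon\Bigr)^{d/2}\Bigr)\le\varepsilon.$$

**Range of guidance scales.** Table 1 evaluates the two exponents. The experiments in [1] use $w\le1.5$. At those scales, Theorem 4.3 guarantees compactness under Assumption 4.2 with any $p\le59$, so divergence requires regions of extremely low density. The requirement tightens quickly as $w$ grows.

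*Table 1: Critical tail exponent and worst-case growth exponent (rounded).*

| Guidance scale $w$ | 1.1 | 1.5 | 2 | 4 | 7.5 |
|---|---|---|---|---|---|
| Critical exponent $p_w$ | 923 | 59.4 | 23.3 | 8 | 4.96 |
| Growth exponent $\kappa(w)$ | 0.0022 | 0.035 | 0.094 | 0.333 | 0.675 |

## 6 Conclusion

We determined when exact guided flows are guaranteed to give prediction sets of finite volume. In dimension at least two, under a density lower bound of order $p>2$, this holds precisely when $w<w_*(p)$. For every $w>1$, smoothness and sub-Gaussian tails alone give no such guarantee, and the worst-case volume of the stopped set has order $(1-t)^{-d\kappa(w)}$. We have not addressed sharpness in dimension one, time-dependent guidance, or the effect of a fixed training sample.

## Appendix A: Proofs

The positive constants $c,C$ may change from line to line. We use the following form of the Brascamp–Lieb inequality [17]: if $V-k|y|^2/2$ is convex and $k>0$, the law with density proportional to $e^{-V}$ has covariance at most $I/k$.

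### A.1 Upper Bounds

**Lemma A.1 (Smoothed distance).** *For a law $\mu$ with finite second moment, let $\Sigma$ be the posterior covariance. Then*
$$\nabla F=n,\qquad \nabla m=\sigma^{-2}\Sigma,\qquad \partial_sF=\langle|x-y|^2\rangle-2F, \tag{4}$$
$$|n|^2\le\langle|x-y|^2\rangle\le2F\le\int|x-y|^2\mu(dy). \tag{5}$$
*If $\mu_h$ has a finite second moment, then $\psi_t(\cdot\mid h)$ is defined, injective and $C^1$ for every $t<1$.*

*Proof.* Differentiation under the integral gives (4). All three inequalities in (5) follow from Jensen's inequality. For the middle one, apply it to $\langle e^{|x-y|^2/(2\sigma^2)}\rangle=e^{F/\sigma^2}$.

The posterior defining $u_t(x)$ has weights $\exp(\tau z\cdot y-\tau^2|y|^2/2)\le e^{|z|^2/2}$, where $\tau=t/(1-t)$ and $z=x/(1-t)$. By dominated convergence, $u_t$ and its spatial derivative are continuous on $[0,1)\times\mathbb R^d$. This gives local existence, uniqueness and $C^1$ dependence on the initial point. By (5), $|G|\le C(1+|x|)$, so solutions of (1) exist for all $s\in\mathbb R$. ∎

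**Lemma A.2 (Comparison with the marginal).** *For almost every $h$ there is a constant $C$ such that*
$$F_\varnothing(x,s)\le F_h(x,s)+C\sigma^2\bigl(1+s+\log(1+|x|)\bigr)\qquad\text{for all }x\in\mathbb R^d,\ s\ge0.$$

*Proof.* Put $\Lambda_h=\exp((F_\varnothing-F_h)/\sigma^2)$. Since $\mu_\varnothing=\mathbb E\mu_H$, we have $\mathbb E\Lambda_H(x,s)=1$. Hence, for almost every $h$, the law $\mu_h$ has a finite second moment and
$$I_h=\int_0^\infty\!\!\int\Lambda_h(x,s)\,e^{-s}(1+|x|)^{-d-1}\,dx\,ds<\infty.$$
Fix such an $h$. By (4) and (5), the first derivatives of $\log\Lambda_h$ in $x$ and $s$ are bounded by $Ce^{2s}(1+|x|)^2$. Let $\tau=ce^{-2s}(1+|x|)^{-2}$ with $c$ small. Then $\Lambda_h\ge\Lambda_h(x,s)/e$ on the product of $[s,s+\tau]$ and the ball of radius $\tau$ about $x$. Therefore
$$I_h\ge c\,\Lambda_h(x,s)\,\tau^{d+1}e^{-s}(1+|x|)^{-d-1}.$$
Taking logarithms proves the claim. ∎

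In the rest of this subsection, $h$ is as in Lemma A.2, $s\ge0$, and all estimates are uniform over trajectories starting in $\mathcal B$. Their positions up to $t=1/2$ are bounded. Since $|G|\le C(1+|x|)$, we have $\log(1+|x(s)|)\le C(1+s)$. Along these trajectories, Lemma A.2 thus gives
$$F_\varnothing\le F_h+C(1+s)e^{-2s}\le F_h+C_0. \tag{6}$$

**Proof of Theorem 4.1.** Define the Lyapunov function
$$L=F_h-\theta^2F_\varnothing+C_0.$$
By (6), $L\ge(1-\theta^2)F_\varnothing\ge0$. Lemma A.1 gives $\partial_sF_h\le0$ and $\partial_sF_\varnothing\ge|n_\varnothing|^2-2F_\varnothing$. Hence
$$\begin{aligned}
L'&\le(n_h-\theta^2n_\varnothing)\cdot(\lambda n_\varnothing-wn_h)-\theta^2|n_\varnothing|^2+2\theta^2F_\varnothing\\
&=-w|n_h|^2+(\lambda+w\theta^2)\,n_h\cdot n_\varnothing-w\theta^2|n_\varnothing|^2+2\theta^2F_\varnothing.
\end{aligned}$$
Our choice of $\theta$ satisfies $\lambda+w\theta^2=2w\theta$, so
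$$L'\le-w|n_h-\theta n_\varnothing|^2+2\theta^2F_\varnothing\le2\kappa L.$$
Thus $L$, and with it $F_\varnothing$ and $F_h$, is at most $Ce^{2\kappa s}$. By (5),
$$|x'(s)|\le Ce^{\kappa s}. \tag{7}$$
This estimate also holds for $w=1$. For $w>1$ it integrates to $|x(s)|\le Ce^{\kappa s}$. The theorem follows because $\psi_t=tx(s)$ and $e^s\le(1-t)^{-1}$. ∎

**Proof of Theorem 4.3.** Restrict the integral defining $F_h$ to the ball of radius $\sigma$ about $x$. Assumption 4.2 gives
$$F_h\le C\sigma^2(1+s)(1+|x|)^p.$$
By (6), the same bound holds for $F_\varnothing$ along the trajectories. Hence $|x'|\le Ce^{-s}(1+s)^{1/2}(1+|x|)^{p/2}$.

By (7), $1+|x|\le C(1+s)e^{\kappa s}$. Applying this to the factor $(1+|x|)^{p/2-1}$ yields
$$|x'|\le C(1+s)^{p/2}\,e^{-(1-\kappa(p-2)/2)s}\,(1+|x|).$$
The conditions $\kappa(p-2)<2$, $p\theta^2<2$ and $w<w_*(p)$ are equivalent. The coefficient of $1+|x|$ is therefore integrable, and Gronwall's inequality bounds $|x|$ uniformly. It follows that $|x'|$ is bounded by a fixed integrable function. The flow converges uniformly on $\mathcal B$, and its continuous limit has compact image. ∎

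**Proof of Proposition 4.5.** Let $W=wF_h-\lambda F_\varnothing$, so that $G=-\nabla W$. Using (4) and $\langle|x-y|^2\rangle=|n|^2+\operatorname{tr}\Sigma$, we obtain along any trajectory
$$W'+2W=-w\lambda|n_h-n_\varnothing|^2+w\operatorname{tr}\Sigma_h-\lambda\operatorname{tr}\Sigma_\varnothing. \tag{8}$$
Once $K\sigma^2\le1/2$, the Brascamp–Lieb inequality gives $\operatorname{tr}\Sigma_h\le2d\sigma^2$. Then $(e^{2s}W)'\le2wd$, so $W\le C(1+s)e^{-2s}$. By (6), $F_h\le W+C(1+s)e^{-2s}$. Thus both $F_h$ and $F_\varnothing$ are at most $C(1+s)e^{-2s}$. Consequently $|x'|\le C(1+s)^{1/2}e^{-s}$, which is integrable. ∎

### A.2 Lower Bounds

We work in model (3) with $h=1$ and write $p=p_w$. The plan is to follow the points of $\Gamma$ backward in time and show that they all reach $\mathcal B$.

Until $\rho$ is chosen in Lemma A.8, **all constants are independent of $\rho\in(0,1]$**. This includes a time $s_0\ge1$, which we enlarge finitely many times.

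Let $\omega(x,s)$ be the posterior probability of context 1. Then $n_\varnothing=\omega n_1+(1-\omega)n_2$. With $\eta=\lambda(1-\omega)\in[0,\lambda]$, equation (1) becomes
$$G=(1+\eta)m_1-\eta m_2-x=-wn_1+\lambda n_2+\lambda\omega(n_1-n_2). \tag{9}$$
The Hessian of $V_2$ has eigenvalues $\beta$ and $\beta+|y|\beta'$, both at least $1$. Radial symmetry, (4) and the Brascamp–Lieb inequality therefore give
$$m_2=\tau x\quad\text{for a scalar }\tau=\tau(x,s)\in\bigl[0,(1+\sigma^2)^{-1}\bigr]. \tag{10}$$
Both laws are even, so the origin is a stationary solution and no other trajectory meets it.

**Lemma A.3 (Angular monotonicity).** *Along every nonzero trajectory, $x_\parallel^2/|x|^2$ is nonincreasing in $s$.*

*Proof.* At a given point, choose a unit vector $\nu\in\mathbb R^{d-1}$ with $x_\perp=|x_\perp|\nu$. Write $y_\nu=\nu\cdot y_\perp$, and let $\Omega=y_\parallel\partial_\nu-y_\nu\partial_\parallel$ be the rotation generator. Let $\mathcal N_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Multiples of $x$ do not change the angle, so (9) and (10) give
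$$\Bigl(\frac{x_\parallel^2}{|x|^2}\Bigr)'=-\frac{2(1+\eta)\sigma^2}{|x|^4}\,x_\parallel x_\nu\,\frac{\Omega(q_1*\mathcal N_\sigma)(x)}{(q_1*\mathcal N_\sigma)(x)}.$$
The operator $\Omega$ commutes with Gaussian convolution. Since $\Omega P=-2y_\parallel y_\nu$, we have $\Omega q_1=y_\parallel y_\nu f$, where $f=2A|y|^p\chi'(P)q_1$ is nonnegative and even in each of $y_\parallel$ and $y_\nu$. Averaging over these two sign changes shows that $x_\parallel x_\nu\,\Omega(q_1*\mathcal N_\sigma)(x)$ is a positive multiple of
$$\int x_\parallel y_\parallel\sinh\Bigl(\frac{x_\parallel y_\parallel}{\sigma^2}\Bigr)\;x_\nu y_\nu\sinh\Bigl(\frac{x_\nu y_\nu}{\sigma^2}\Bigr)f(y)\,e^{-|y|^2/(2\sigma^2)}\,dy\ \ge0.\qquad∎$$

We next define a moving barrier. For large $s$, let $v=v(s)$ solve $\sigma^2\beta(v)=\theta$, and put
$$R=(1+\theta)v,\qquad \Delta=R^{-a}.$$
Then $\sigma^2$ is of order $R^{-(p-2)}$, and $R'/R=2\big/\bigl(p-2+\frac{av^{-a}}{1-v^{-a}}\bigr)$. By (2) and the choice of $a$, for $s\ge s_0$,
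$$\sigma^2R^{p-2}\ge\theta,\qquad \sigma^2+R^{-1}\le C\Delta^5,\qquad 0<R'/R\le\kappa-c\Delta. \tag{11}$$

For fixed $(x,s)$, define
$$\Phi_i(y)=|x-y|^2+2\sigma^2V_i(y),\qquad J_i=-2\sigma^2\log\int e^{-\Phi_i/(2\sigma^2)}dy.$$
The posterior for context $i$ has density $e^{(J_i-\Phi_i)/(2\sigma^2)}$.

**Lemma A.4 (Laplace estimate).** *Let $s\ge s_0$. If $\Phi_i\le\bar\Phi$ on some unit ball and $\bar\Phi\le CR^2$, then*
$$\langle\Phi_i\rangle_i-C\Delta^5R^2\le J_i\le\bar\Phi+C\Delta^5R^2.$$

*Proof.* Restricting the integral to the unit ball gives $J_i\le\bar\Phi+C$. Since $\Phi_i\ge|x-y|^2$,
$$\bigl\langle e^{(1-\sigma^2)\Phi_i/(2\sigma^2)}\bigr\rangle_i=e^{J_i/(2\sigma^2)}\int e^{-\Phi_i/2}dy\le(2\pi)^{d/2}e^{J_i/(2\sigma^2)}.$$
Jensen's inequality gives $(1-\sigma^2)\langle\Phi_i\rangle_i\le J_i+C$. In particular $\langle\Phi_i\rangle_i\le CR^2$, and the claim follows from (11). ∎

**Lemma A.5 (Context 2 on the barrier).** *If $s\ge s_0$ and $|x|=R$, then*
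$$J_2\le(b-c\Delta)R^2,\qquad x\cdot n_2\ge(\ell-C\Delta^2)R^2.$$

*Proof.* The gradient of $\Phi_2$ vanishes at $y^*=x/(1+\theta)$, which satisfies $|y^*|=v$ and $x-y^*=\ell x$. By convexity of $V_2$,
$$\Phi_2(y)\ge\Phi_2(y^*)+|y-y^*|^2. \tag{12}$$
Since $V_2(y^*)=v^p/p-v^{p-a}/(p-a)+O(1)$ and $2/p=\theta^2$,
$$\frac{2V_2(y^*)}{v^2\beta(v)}=\theta^2\Bigl(1-\frac a{p-a}v^{-a}+O(v^{-2a})\Bigr)\le\theta^2-c\Delta.$$
Also $\sigma^2v^2\beta(v)=\ell(1-\ell)R^2$. By (2), $\Phi_2(y^*)\le(b-c\Delta)R^2$.

On the unit ball about $y^*$ we have $|\nabla\Phi_2|\le CR$. Lemma A.4 therefore applies with $\bar\Phi=\Phi_2(y^*)+CR$, and gives the bound on $J_2$. Together with (12), it also gives $|m_2-y^*|^2\le C\Delta^5R^2$. This implies the second bound. ∎

For $x_\parallel>0$, write $\varphi=|x_\perp|/x_\parallel$.

**Lemma A.6 (Context 1 near the barrier).** *Let $s\ge s_0$, $x_\parallel>0$, $\varphi\le\delta$ and $R/M\le|x|\le R$.*

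1. *We have $|n_1|\le|x|$.*
2. *If $\varphi\ge\Delta^4$, the trajectory through $(x,s)$ satisfies $\varphi'\ge\delta$.*
3. *If $\varphi\le\Delta^4$ and $|x|=R$, then $x\cdot G>RR'$.*

*Proof.* Put $\xi=x_\parallel\ge R/(2M)$, $\bar x=(\xi,0)$ and $S(y)=(y_\parallel-(1-b)\xi)^2$. Expanding the square gives the identity
$$|\bar x-y|^2=b\xi^2+\frac{S(y)-P(y)}{1-b}.$$
We claim that, for all $y$,
$$|\bar x-y|^2+2\sigma^2V_1(y)\ge b\xi^2+\tfrac12S(y)-\frac2{1-b}. \tag{13}$$
If $P(y)\le2$, this is immediate. If $|y|\le(1-b)\xi/3$, it follows from $P(y)\le|y|^2\le S(y)/4$. In the remaining case $\chi(P(y))=1$, and (11) and the choice of $A$ give
$$2\sigma^2V_1(y)\ge2A\sigma^2\Bigl(\frac{(1-b)R}{6M}\Bigr)^{p-2}|y|^2\ge\frac{|y|^2}{1-b}\ge\frac{P(y)}{1-b}.$$
This proves (13).

Write $m_1=(m_\parallel,m_\perp)$. Since $|x-y|^2=|\bar x-y|^2-2x_\perp\cdot y_\perp+|x_\perp|^2$, averaging (13) gives
$$\langle\Phi_1\rangle_1\ge b\xi^2+\tfrac12\bigl(m_\parallel-(1-b)\xi\bigr)^2-2x_\perp\cdot m_\perp+|x_\perp|^2-C. \tag{14}$$

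For an upper bound, choose a unit vector $\nu$ with $x_\perp=|x_\perp|\nu$, and let $y^\circ=((1-b)\xi,\,6\delta\xi\nu)$. Then $P(y^\circ)=0$ and $|\bar x-y^\circ|^2=b\xi^2$. Moving $y^\circ$ a constant distance in the direction $(0,\nu)$ gives the center of a unit ball on which $P\le0$. On that ball, $\Phi_1\le|x-y^\circ|^2+CR+C\sigma^2R^2$. By Lemma A.4,
$$\langle\Phi_1\rangle_1\le b\xi^2-12\delta\xi|x_\perp|+|x_\perp|^2+C\Delta^5R^2. \tag{15}$$
Combining (14) and (15), we obtain
$$\tfrac12\bigl(m_\parallel-(1-b)\xi\bigr)^2+12\delta\xi|x_\perp|\le2x_\perp\cdot m_\perp+C\Delta^5R^2. \tag{16}$$

*Part 1.* By (15), $|n_1|^2\le\langle\Phi_1\rangle_1\le|x|^2-(1-b)\xi^2+C\Delta^5R^2\le|x|^2$ when $s_0$ is large. In particular, $|m_1|\le2|x|\le4\xi$.

*Part 2.* Dividing (16) by $2|x_\perp|\ge2\Delta^4\xi$ gives $\nu\cdot m_\perp\ge(6\delta-C\Delta)\xi$. By (9) and (10),
$$\varphi'=(1+\eta)\,\frac{\nu\cdot m_\perp-\varphi\,m_\parallel}\xi\ge6\delta-C\Delta-4\delta\ge\delta.$$

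*Part 3.* Now $|x_\perp|\le\Delta^4R$, so (16) gives $m_\parallel=(1-b)\xi+O(\Delta^2R)$. Thus $x\cdot n_1\le(b+C\Delta^2)R^2$.

By (14) and Lemma A.4, $J_1\ge(b-C\Delta^4)R^2$. Lemma A.5 then gives $J_1-J_2\ge c\Delta R^2$. The integral $\int e^{-V_1}$ is at least its value at $\rho=1$. Hence
$$\omega\le\frac{\pi_1\int e^{-V_2}}{\pi_2\int e^{-V_1}}\,e^{-(J_1-J_2)/(2\sigma^2)}\le Ce^{-cR^{2-a}}\le C\Delta^2.$$
Insert these bounds and Lemma A.5 into the last expression in (9), using $|n_1|,|n_2|\le R$. By (2),
$$x\cdot G\ge(\lambda\ell-wb-C\Delta^2)R^2=(\kappa-C\Delta^2)R^2.$$
By (11), this exceeds $RR'$ when $s_0$ is large. ∎

**Lemma A.7 (Backward trapping).** *Suppose that $x(s_2)\in\Gamma$ and $|x(s_2)|\le R(s_2)/M$ for some $s_2\ge s_0$. Then $|x(s_0)|\le R(s_0)$.*

*Proof.* By Lemma A.3, the trajectory lies in $\Gamma$ for all $s\le s_2$, and $\varphi$ is nondecreasing there. Put $Q=|x|/R$, and suppose that $Q$ takes the value $1$ in $[s_0,s_2]$. Let $s_*$ be the last such time, and let $s_1$ be the first time after $s_*$ at which $Q=1/M$.

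Lemma A.6 applies on $[s_*,s_1]$. Its first part and (10) give $|G|\le2w|x|$. Hence $|(\log Q)'|\le2w+\kappa=\log M$, and so $s_1-s_*\ge1$.

Suppose $\varphi(s_*)>\Delta(s_*)^4$. Since $\Delta$ decreases, $\varphi>\Delta^4$ throughout $[s_*,s_1]$. The second part of Lemma A.6 then gives $\varphi(s_1)>\delta$, which is impossible.

Therefore $\varphi(s_*)\le\Delta(s_*)^4$, and the third part gives $Q'(s_*)>0$. This contradicts $Q<1$ on $(s_*,s_2]$. ∎

**Lemma A.8 (Return to the source ball).** *For all sufficiently small $\rho$, every solution of (1) with $|x(s_0)|\le R(s_0)$ comes from a trajectory that starts in the interior of $\mathcal B$.*

*Proof.* We may assume $x\ne0$. Let $z=x/\sigma=tx/(1-t)$, and put $k(y)=\exp(-|y|^2/2-V_1(\sigma y))$. Since $k$ is even,
$$\frac{x\cdot m_1}{\sigma^2}=\frac{\int(z\cdot y)\sinh(z\cdot y)\,k(y)\,dy}{\int\cosh(z\cdot y)\,k(y)\,dy}\ge0. \tag{17}$$
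By (9) and (10),
$$(\log|z|)'=\frac{(1+\eta)\,x\cdot m_1-\eta\,x\cdot m_2}{|x|^2}\ge\frac{x\cdot m_1}{|x|^2}-\lambda e^{2s}. \tag{18}$$
Integrating shows that, for all $s\le s_0$,
$$|z(s)|\le\bar z:=e^{s_0}R(s_0)\exp(\lambda e^{2s_0}/2).$$
The denominator in (17) is therefore at most $(2\pi)^{d/2}e^{\bar z^2/2}$.

If $\sigma\le1/\rho$, the numerator is at least
$$\int_{\{P\le0\}}(z\cdot y)^2e^{-|y|^2}dy\ge c|z|^2,$$
because the cone $\{P\le0\}$ has nonempty interior. Hence $x\cdot m_1\ge c_0|x|^2$ for $\log\rho\le s\le s_0$, with $c_0>0$ independent of $\rho$.

Integrating (18) again gives $|z(s)|\le\bar z\rho^{c_0}$ for $s\le\log\rho$. The unscaled trajectory $tx=(1-t)z$ is thus bounded as $t\to0$. Since the field is continuous there, it extends to $t=0$, with initial point of norm at most $\bar z\rho^{c_0}$. For small $\rho$, this point is interior to $\mathcal B$. ∎

**Proof of Theorem 4.6.** Fix $\rho$ as in Lemma A.8. Smoothness and the two density bounds follow from (3). All derivatives of $V_i$ grow at most polynomially, so all derivatives of $q_i$ are bounded. The density of $X_t$ in context $i$ is
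$$f_t(x)=t^{-d}\,\mathbb E\,q_i\bigl((x-(1-t)X_0)/t\bigr),$$
which is therefore smooth and positive on $(0,1]\times\mathbb R^d$. The same holds for the mixture. The identity $u_t=(x+(1-t)\nabla\log f_t)/t$ gives the required regularity near $t=1$, and the proof of Lemma A.1 gives it on $[0,1)$. This proves part 1.

Let $y\in\Gamma$, and solve the guided equation backward from $y$ at $t=1$. Then $x(s)\to y$ while $R(s)\to\infty$, so Lemma A.7 applies for large $s_2$. By Lemma A.8, the trajectory starts in the interior of $\mathcal B$. This proves part 2.

The same two lemmas show that, for $s\ge s_0$,
$$\mathcal C_t(1)\supset\{tx:x\in\Gamma,\ |x|\le R(s)/M\}.$$
By (11), $R(s)\ge ce^{\kappa s}$. This proves part 3. ∎

**Proof of Corollary 4.7.** Theorem 4.3 shows that statement 2 implies statement 1. If $w\ge w_*(p)$, then $w>1$ and $p_w\le p$. The model of Theorem 4.6 then satisfies Assumption 4.2 of order $p$, and its context 1 has positive probability and a set of infinite volume. ∎

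### A.3 Consequences

**Proof of Corollary 5.1.** Fix $y\in\Gamma$. The exact trajectory ending at $y$ starts in the interior of $\mathcal B$, and the exact field is Lipschitz in $x$ on a compact tube around it. By Gronwall's inequality, the backward trajectories of $u^{(k)}$ from $y$ converge uniformly to this trajectory. Hence $y$ belongs to the $k$-th set for all large $k$. Since $\Gamma$ has infinite volume, Fatou's lemma completes the proof. ∎

**Proof of Proposition 5.2.** We first derive a density comparison, which is also a consequence of the formula of Jiang and Ma [11]. Start the guided flow from $X_0$, and let $g_s$ be the density of $x(s)$. With $W$ as in (8), put
$$\bar g_s=(2\pi\sigma^2)^{-d/2}e^{-W/\sigma^2}=(\mu_1*\mathcal N_\sigma)^w(\mu_\varnothing*\mathcal N_\sigma)^{-\lambda}.$$
Along a trajectory, (4) gives
$$(\log g_s)'=-\operatorname{div}G=d-\sigma^{-2}\bigl(w\operatorname{tr}\Sigma_1-\lambda\operatorname{tr}\Sigma_\varnothing\bigr).$$
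Also $(\log\bar g_s)'=d-\sigma^{-2}(W'+2W)$. By (8),
$$\bigl(\log(g_s/\bar g_s)\bigr)'=-w\lambda\sigma^{-2}|n_1-n_\varnothing|^2\le0.$$
The ratio tends to $1$ as $t\to0$, because in the unscaled variable all three densities tend to the standard Gaussian density at the initial point. Since $\mu_\varnothing\ge\pi_1\mu_1$, it follows that $g_s\le\pi_1^{-\lambda}\,\mu_1*\mathcal N_\sigma$.

The uniform density on $\mathcal B$ is at most a constant times the Gaussian density. Thus, uniformly in $t<1$ and $D>0$,
$$\mathbb P\bigl(|\psi_t(\zeta_j)|>D\bigr)\le C\,\mathbb P\bigl(|X_t|>D\mid H=1\bigr)\le Ce^{-cD^2}.$$
Take $D=C\sqrt{\log(2N/\varepsilon)}$ with $C$ large. With probability at least $1-\varepsilon/2$, all $N$ image points have norm at most $D$. On this event, $\widehat S_{N,t}$ equals the estimate that keeps only the terms with $|\psi_t(\zeta_j)|\le D$. By change of variables, that estimate has mean
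$$\operatorname{vol}\bigl(\mathcal C_t(1)\cap\{|y|\le D\}\bigr)\le CD^d.$$
By Markov's inequality, it exceeds $2CD^d/\varepsilon$ with probability at most $\varepsilon/2$. ∎
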